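# How Often Must a Robust Retailer Change Its Price? Dynamic Pricing with Outlier Customers and Limited Price Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the number of price changes that robust dynamic pricing requires. We work in the online ε-contamination model of Chen and Wang (2022), in which a retailer with limited inventory learns a nonparametric demand curve over $T$ periods, $\varepsilon T$ of which belong to outliers. Their policies have regret $\widetilde O(\varepsilon T+\sqrt T)$ without knowing $\varepsilon$. We show that every policy with this guarantee changes its price $\widetilde\Omega(T)$ times, even when no outlier appears. With known $\varepsilon$, $O(\log T)$ changes suffice. More generally, for every budget of $S\gtrsim\log T$ price changes, the smallest factor multiplying $\varepsilon T+\sqrt T$ that one policy can guarantee for all $\varepsilon$ is $\Theta((T/S)^{1/6})$, with no logarithmic gap. The optimal factor is $\Theta(T^{1/6})$ for deterministic policies and $\Theta(T^{1/14})$ when each price change has a unit cost. We also determine, up to logarithms, the trade-off among regret without outliers, regret with outliers, and price changes.

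**Keywords:** dynamic pricing • limited price changes • ε-contamination model • cost of adaptation

## 1. Introduction

Retailers are reluctant to change prices often, and classical demand learning does not force them to. Without outliers or inventory constraints, $O(\log\log T)$ changes can achieve regret $\widetilde O(\sqrt T)$ for a nonparametric demand curve (Perakis and Singhvi 2024). The robust policies of Chen and Wang (2022) behave very differently: they draw a new random price in every period. This raises two questions. Is such frequent repricing necessary for robustness? If it is, how much robustness do $S$ price changes buy?

Write $C=\varepsilon T$ for the number of outliers. Because regret of order $C+\sqrt T$ is unavoidable, we judge a policy by its *adaptation factor*, the largest ratio of its regret to $C+\sqrt T$ over all $C$. Table 1 summarizes our answers. The last three rows show that the polynomial losses need three things together: an unknown $\varepsilon$, inventory that may be slack, and outliers whose arrivals react to past prices.

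**Table 1.** Summary of Results

| Setting | Price changes | Adaptation factor |
|---|---|---|
| Unknown $\varepsilon$ | at most $S$, with $\log T\lesssim S\le T$ | $\Theta((T/S)^{1/6})$ |
| Unknown $\varepsilon$, deterministic policy | unrestricted | $\Theta(T^{1/6})$ |
| Unknown $\varepsilon$ | unit cost each, added to regret | $\Theta(T^{1/14})$ |
| Known $\varepsilon$ | $O(\log T)$ | $O(\sqrt{\log T})$ |
| Inventory known to bind | $O(\log T)$ | $O(1)$ |
| Outlier periods fixed in advance | $O(\log^2T)$ | $O(\log T)$ |

Behind the table is a three-way trade-off. Among policies with $S$ price changes and regret $R$ in the absence of outliers, the optimal regret against $C$ outliers is, up to logarithms,

$$R+C+\min\Big\{\frac{C^2}{R},\ \frac{T}{\sqrt S}\Big\}. \tag{1}$$

The two terms in the minimum have simple origins. A policy with regret $R$ keeps its prices within about $h=\sqrt{R/T}$ of the optimum. Tilting the observed demand curve by a slope $s$ over so narrow a window takes only $shT$ outliers, yet it costs the retailer $s^2T$. This gives $C^2/R$. The attack must anticipate the price, and the previous price is a perfect forecast except right after a change. The retailer therefore has only $S$ observations that can expose the tilt, and needs about $s^{-4}$. This gives $T/\sqrt S$.

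The main technical difficulty is to match this bound without logarithmic loss. It is natural to check a long, predictable price experiment against a few random one-period probes and to overrule it when they disagree. But probes are noisy, and making false alarms rare enough costs a logarithmic factor. Our policy responds to a moderate disagreement by repeating the experiment with a price spread proportional to the disagreement. It then uses the median of the three estimates.

Section 2 reviews related work, and Section 3 states the model. Section 4 develops the estimator, and Section 5 builds the pricing policy. Section 6 proves the lower bound and the main theorem, and Section 7 concludes. Routine proofs follow the references.

## 2. Related Work

### 2.1. Literature on Pricing with Outliers or Limited Price Changes

The model, the rate $\widetilde O(\varepsilon T+\sqrt T)$, and the lower bound $\Omega(\varepsilon T+\sqrt T)$ are due to Chen and Wang (2022). Their general-inventory policy needs the clearance price and the revenue-maximizing price to differ, a condition we do not use. Recent work on robust pricing, such as Kalupahana et al. (2026) and Castiglioni and Stradi (2026), treats noiseless valuations and does not restrict price changes.

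Cheung et al. (2017), Simchi-Levi et al. (2019), and Perakis and Singhvi (2024) restrict price changes but have no outliers. Our two hard demand curves cross at the optimal price of one of them, as in Broder and Rusmevichientong (2012).

### 2.2. Literature on Corrupted Bandits

Random subsampling as a defense against unknown corruption comes from Lykouris et al. (2018); see also Gupta et al. (2019) and Zimmert and Seldin (2021). An adversary who sees the current action can cheaply make one instance imitate another (Liu and Shroff 2019). Against such an adversary, an unknown budget is known to be costly (Bogunovic et al. 2021, He et al. 2022).

For strongly concave dueling bandits with action-dependent corruption, Cheng et al. (2024) trade efficiency for robustness by tuning gradient methods. These papers are the closest precedents for the term $C^2/R$. Our adversary never sees the current price and obtains its power from the limit on price changes.

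### 2.3. Literature on Switching Constraints and Stochastic Approximation

Amir et al. (2022) show that, in finite-armed bandits with switching costs, protection against oblivious adversarial losses raises the cost on benign instances. Altschuler and Talwar (2018) and Chen et al. (2020) study switching budgets against adaptive adversaries with full feedback. The latter obtain the rate $T/\sqrt S$ for online convex optimization. These works have no corruption budget, and we know of no earlier result of the form (1).

Our price update combines the steps of Robbins and Monro (1951) and Kiefer and Wolfowitz (1952). The audit in Section 4.1 merges estimates at several scales in the manner of Lepski (1990).

## 3. Model Primitives

There are $T\ge2$ periods and an initial inventory $x_0T$, with $x_0\in(0,1]$. Prices lie in $[\underline p,\bar p]\subset[0,\infty)$. In period $t$, an adversary who has seen all earlier periods chooses the demand curve $f_t$. It is either the typical curve $f_0$ or an arbitrary outlier curve $g_t:[\underline p,\bar p]\to[0,1]$. At most $C=\varepsilon T\in\{0,\dots,T\}$ periods are outliers.

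Simultaneously, the retailer chooses $p_t$. A demand $y_t\in[0,1]$ is then realized, with mean $f_t(p_t)$ given the past and all choices made so far. The retailer observes the sales $d_t$, the minimum of $y_t$ and the remaining inventory, and earns $p_td_t$.

### 3.1. Policies and Regret

A policy $\pi$ chooses prices from past prices, past sales, and private randomness. A *price change* is a period $t\ge2$ with $p_t\ne p_{t-1}$.

Let $F(p)=pf_0(p)$, let $p^o$ maximize $F$, and let $p^c=f_0^{-1}(x_0)$ be the clearance price. The fluid-optimal price is $p^*=\max\{p^o,p^c\}$ (Gallego and van Ryzin 1994), and $r^*=F(p^*)$. Define

$$\mathfrak R_C(\pi)=\sup\Big(Tr^*-\mathbb E\sum_{t=1}^Tp_td_t\Big),\qquad \mathfrak A(\pi)=\max_{0\le C\le T}\frac{\mathfrak R_C(\pi)}{C+\sqrt T}.$$

The supremum is over all $f_0$ satisfying the assumptions below, all noise distributions, and all adversaries with at most $C$ outliers.

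### 3.2. Assumptions

**Assumption 1.** *The curve $f_0$ decreases from $f_0(\underline p)=1$ to $f_0(\bar p)=0$, and $\underline L|p-p'|\le|f_0(p)-f_0(p')|\le\bar L|p-p'|$ with $\underline L>0$.*

**Assumption 2.** *The function $r(d)=df_0^{-1}(d)$ is twice continuously differentiable on $(0,1)$, with $0<\sigma^2\le-r''\le M^2$.*

**Assumption 3.** *For some $b>0$, $p^*\in I:=[\underline p+b,\bar p-b]$.*

The first two assumptions are those of Chen and Wang. We omit their normalization that the lower Lipschitz constants of $f_0$ and $f_0^{-1}$ both be at least one, which would force $f_0$ to be linear. Assumption 3 holds automatically when $x_0<1$, with $b$ depending on $x_0$ and the other constants. We place no restriction on $\varepsilon$.

Our policies know $\underline L,\bar L,\sigma,M,b$. The symbols $\lesssim$ and $\asymp$ hide factors depending only on these constants and the price range. Upper bounds hold for all values of the constants. Lower bounds are proved for every *reference class*, meaning prices in $[0,1]$ and

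$$x_0\ge\tfrac12,\quad \underline L\le\tfrac12,\quad \bar L\ge2,\quad \sigma^2\le1,\quad M^2\ge3,\quad b\le\tfrac14.$$

Put $d^*=f_0(p^*)$ and $\omega=b/2$. Let $\lambda=r'(d^*)$ be the shadow price of inventory and $\nu=x_0-d^*$ its slack.

**Lemma 1.** *The functions $f_0$ and $F$ have two continuous derivatives, bounded by constants, on $[\underline p+\omega,\bar p-\omega]$. Also $0\le\lambda\le\bar p$, $\nu\ge0$, and $\lambda\nu=0$. There are constants $0<\mu<\Lambda$ such that, for $z\in I$ and $u=z-p^*$,*

$$F'(z)=-\alpha u-\beta\lambda,\qquad f_0(z)-x_0=-\gamma u-\nu=\gamma'(p^c-z) \tag{2}$$

*for some $\alpha,\beta,\gamma,\gamma'\in[\mu,\Lambda]$. Moreover, $r^*-F(z)\lesssim u^2+\lambda u_+$.*

## 4. Estimating the Revenue Slope with Few Price Changes

In this section, we fix a center $z\in I$ and suppose that the demands $y_t$ are observed. For a *width* $v\in(0,1]$ and estimates $\hat f_\pm$ of $f_0(z\pm\omega v)$, the *slope estimate* $G$ is the projection of

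$$\frac{(z+\omega v)\hat f_+-(z-\omega v)\hat f_-}{2A\omega v}$$

onto $[-\frac12,\frac12]$. Its target is $G^*=F'(z)/A$. By Lemma 1 and Taylor's theorem, we can fix the constant $A$ so that $|G^*|\le\frac12$ and

$$|G-G^*|\le v+\frac1v\max_\pm|\hat f_\pm-f_0(z\pm\omega v)|. \tag{3}$$

### 4.1. A Randomized Audit

The audit gives a crude slope estimate that is hard to manipulate.

**Algorithm 1** (Audit)

1. **Parameters:** center $z$, length $n$, and resolution $w\ge n^{-1/4}$.
2. Let $w_j=2^{-j}$. The levels $j=1,\dots,J$ are those with $w_j\ge w$, so there are none if $w>\frac12$. Put $N_j=1/(3ww_j^3)$.
3. In each of $n$ periods, independently, post each *probe* price $z\pm\omega w_j$ with probability $N_j/n$. Post $z$ with the remaining probability.
4. Estimate $f_0(z\pm\omega w_j)$ by the total demand at that price divided by $N_j$. Let $G^{(j)}$ be the resulting slope estimate.
5. Starting from $0$, project successively onto $[G^{(j)}-3w_j,\,G^{(j)}+3w_j]$ for $j=J,J-1,\dots,1$. Output the result.

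The expected number of probes is

$$2\sum_jN_j\le\tfrac{16}{21}w^{-4}\le n, \tag{4}$$

so step 3 is well defined. Each projection moves toward a point of $[-\frac12,\frac12]$, so the output lies in that interval.

**Lemma 2.** *Let $c$ be the fraction of outliers in the audit. Its output $G$ satisfies $|G-G^*|\le12\max\{X,\sqrt c\}$. Here $X\ge w$ is a random variable that, conditionally on the history before the audit, satisfies*

$$\Pr[X>xw]\le40\exp(-x/9)\qquad\text{for all }x\ge1.$$

### 4.2. Trial, Audit, and Retrial

A *trial of width $v$* posts $z+\omega v$ for $n$ periods and then $z-\omega v$ for $n$ periods. It forms the slope estimate from the two average demands. In the next algorithm, the audit is $\rho$ times coarser than the first trial.

**Algorithm 2** (One Batch of $5n$ Periods)

1. **Parameters:** $z$, $n$, a width $h\in[n^{-1/4},1]$, and $\rho\ge1$. Put $w=\rho h$ and $\tau=900w(1+\ln\rho)$.
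2. *Trial.* Run a trial of width $h$. Let $G_1$ be its slope estimate and $\hat d$ its average demand.
3. *Audit.* Run Algorithm 1 to obtain $G_2$. Put $D=|G_1-G_2|\le1$.
4. *Retrial.* If $D\le\tau$, run a trial of width $h'=\max\{h,D/\rho\}$ to obtain $G_3$, and set $\hat G=\operatorname{median}(G_1,G_2,G_3)$. Otherwise, post $z$ for $2n$ periods, and set $h'=0$ and $\hat G=G_2$.
5. **Output:** $\hat G$ and $\hat d$.

The next lemma is the key to the upper bound. It controls the estimation error and the cost of experimentation together.

**Lemma 3.** *Let $nc$ be the number of outliers in the batch, and put $\Psi(c)=\min\{c^2/h^2,\ \rho c,\ \tau^2\}$. Then*

$$\mathbb E\Big[(\hat G-G^*)^2+|\hat d-f_0(z)|+\frac1n\sum_t(p_t-z)^2\Big]\lesssim h^2+\mathbb E[c+\Psi(c)]. \tag{5}$$

**Proof of Lemma 3.** Let $nc_1,nc_2,nc_3$ count the outliers in steps 2, 3, and 4. Put $e_i=|G_i-G^*|$, $\hat e=|\hat G-G^*|$, and $m=\min\{e_1,e_2\}$.

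Average $y_t-f_t(p_t)$ over each half of step 2, and let $\zeta_1$ be the larger absolute value. Define $\zeta_3$ likewise for step 4. These are averages of martingale differences, so $\mathbb E\zeta_i^2\le2/n\le2h^4$. Hence $W=h+(\zeta_1+\zeta_3)/h$ satisfies $\mathbb EW^2\lesssim h^2$. By (3) and Lemma 2,

$$e_1\le W+\frac{c_1}h,\qquad e_2\le12\max\{X,\sqrt{c_2}\},\qquad e_3\le h'+W+\frac{c_3}{h'},$$

where the last bound applies when the retrial is run.

*The better of the first two estimates.* We have $m\le W+12\sqrt{c_2}+\min\{c_1/h,12X\}$. The value of $c_1$ is fixed before the audit begins. Conditionally on the history at that time,

$$\mathbb E\min\{c_1/h,12X\}^2\lesssim\min\{c_1^2/h^2,w^2\}\le\Psi(c_1).$$

The last step uses $w\le\tau$ and the fact that the minimum is at most the geometric mean $c_1w/h=\rho c_1$. Thus

$$\mathbb Em^2\lesssim h^2+\mathbb E[c+\Psi(c)]. \tag{6}$$

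*The case $D>\tau$.* Here $\hat e=e_2$. If $e_2\le\tau/2$, then $e_1\ge D-e_2>e_2$, so $\hat e=m$. If $e_2>\tau/2$, then either $\hat e\le12\sqrt{c_2}$, or $\hat e\le12X$ and $X>\tau/24$. Lemma 2 gives $\mathbb EX^4\lesssim w^4$ and $\Pr[X>\tau/24]\lesssim\rho^{-4}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[X^2\mathbf 1\{X>\tau/24\}\big]\lesssim w^2/\rho^2=h^2.$$

So this case contributes at most a constant times the right side of (5).

*The width of the retrial.* If $D\le\tau$, then $D\le e_1+e_2$ gives

$$D\le W+12\sqrt{c_2}+12X+\min\{c_1/h,\tau\}.$$

Because $\tau\le900\rho^2h$, the square of the last term is at most $c_1\tau/h\le900\rho^2c_1$. Therefore $h'^2\le h^2+D^2/\rho^2\lesssim W^2+c+X^2/\rho^2$, and

$$\mathbb Eh'^2\lesssim h^2+\mathbb Ec. \tag{7}$$

*The case $D\le\tau$.* The median of three numbers lies between any two of them. Hence $\hat e\le m+D$ and $\hat e\le\max\{m,e_3\}$, which together give

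$$\hat e\le m+h'+W+\min\{D,c_3/h'\}.$$

The square of the last term is at most each of $\tau^2$, $c_3^2/h^2$, and $c_3D/h'\le\rho c_3$. It is therefore at most $\Psi(c)$. With (6) and (7), this bounds $\mathbb E\hat e^2$.

*The remaining terms.* The first trial is symmetric about $z$, so $|\hat d-f_0(z)|\lesssim h^2+\zeta_1+c_1$, and $\mathbb E\zeta_1\lesssim h^2$. The two trials contribute $O(n(h^2+h'^2))$ to $\sum_t(p_t-z)^2$, which (7) controls. In expectation, the audit contributes $2\omega^2\sum_jN_jw_j^2\lesssim w^{-2}\le nh^2$. □

## 5. A Pricing Policy for General Inventory Levels

### 5.1. The Policy

A price is below $p^*$ exactly when revenue increases with the price or demand exceeds the inventory rate. We therefore follow the larger of these two signals, and never need to test whether inventory binds.

Put $\eta=1/\Lambda$ and $\theta=1-\mu/\Lambda$, and fix an integer $\ell$ with $\theta^\ell\le\frac14$.

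**Algorithm 3** (Audited Price Search)

1. **Parameters:** $\rho\ge1$ and exploration budgets $B_k\ge\sqrt{n_k}$, where $n_k=2^{\lfloor(k-1)/\ell\rfloor}$. Choose any $z_1\in I$.
2. For $k=1,2,\dots$:
   - If fewer than $5n_k$ periods remain, post $z_k$ until the end.
   - Otherwise, run Algorithm 2 with $z_k$, $n_k$, $h_k=\min\{1,\sqrt{B_k/n_k}\}$, and $\rho$. Let $z_{k+1}$ be the projection onto $I$ of $z_k+\eta\max\{A\hat G_k,\ \hat d_k-x_0\}$.
3. If inventory runs out, keep the current price.

Let $\bar k$ index the final, incomplete batch. Then $\bar k\lesssim\log T$, $n_{\bar k}\le T$, $\sum_kn_k\le2T$, and $\sum_k\sqrt{n_k}\asymp\sqrt T$.

When inventory binds, regret is linear in the price error, whereas Lemma 3 controls only the squared slope error. The following potential reconciles the two:

$$\Phi(z)=(z-p^*)^2+\lambda(z-p^*)_++(p^c-z)_+.$$

**Lemma 4.** *For $k<\bar k$,*

$$\Phi(z_{k+1})\le\theta\,\Phi(z_k)+O\big((\hat G_k-G_k^*)^2+|\hat d_k-f_0(z_k)|\big).$$

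**Proposition 1.** *Let $\mathcal B=\sum_{k\le\bar k}B_k$. For every $C$, Algorithm 3 satisfies*

$$\mathfrak R_C\lesssim\mathcal B+C+\min\Big\{\frac{C^2}{\min_kB_k},\ \rho C,\ \rho^2(1+\ln\rho)^2\mathcal B\Big\}. \tag{8}$$

*It makes at most $5\bar k+2Q$ price changes, where $Q$ is a sum of independent Bernoulli variables with $\mathbb EQ\le\sum_kn_k^2/(\rho^4B_k^2)$.*

**Proof of Proposition 1.** For the analysis, feed the algorithm the demands $y_t$ and continue it with typical customers after a stockout. This changes no price up to and including the stockout period. Total lost sales are $(\sum_ty_t-x_0T)_+$, so regret is at most

$$\mathbb E\sum_t(r^*-p_ty_t)+\bar p\,\mathbb E\Big(\sum_ty_t-x_0T\Big)_+.$$

Replacing $y_t$ by $f_0(p_t)$ changes this by $O(C+\sqrt T)$.

Let $\bar z_t$ be the center in force in period $t$, and let $\varphi\in\{F,f_0\}$. In $\sum_t\varphi'(\bar z_t)(p_t-\bar z_t)$, each trial contributes zero and the audits contribute bounded martingale differences. Taylor's theorem gives

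$$\mathbb E\Big|\sum_t\big(\varphi(p_t)-\varphi(\bar z_t)\big)\Big|\lesssim\sqrt T+\mathbb E\sum_t(p_t-\bar z_t)^2.$$

By Lemma 1, both $r^*-F(z)$ and $f_0(z)-x_0$ are at most a constant times $\Phi(z)$. Hence regret is

$$\lesssim C+\sqrt T+\mathbb E\sum_t(p_t-\bar z_t)^2+\mathbb E\sum_kn_k\Phi(z_k).$$

Because $n_{k+i}\le2^{1+i/\ell}n_k$ and $\theta\le4^{-1/\ell}$, we have $\sum_{i\ge1}\theta^{i-1}n_{k+i}\lesssim n_k$. Unroll Lemma 4 and apply Lemma 3, using $n_kh_k^2\le B_k$ and $\sqrt T\lesssim\mathcal B$. With $C_k$ outliers in batch $k$, regret is

$$\lesssim\mathcal B+C+\mathbb E\sum_{k<\bar k}\min\Big\{\frac{C_k^2}{n_kh_k^2},\ \rho C_k,\ \rho^2(1+\ln\rho)^2B_k\Big\}.$$

If $h_k=1$, the first entry of the minimum is at most $5C_k$. Otherwise it equals $C_k^2/B_k$. This proves (8).

Without probes, a batch has at most five constant-price segments, and each probe adds at most two changes. Probe probabilities do not depend on the data, and probes occur only when $h_k<1$. The bound on the number $Q$ of probes follows from (4). □

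### 5.2. Regret Upper Bounds

**Theorem 1.** *There is a constant $K$ such that the following hold whenever $K\log T\le S\le T$.*

*(a) Some policy always makes at most $S$ price changes and satisfies, for all $C$,*

$$\mathfrak R_C\lesssim(T/S)^{1/6}\,(C+\sqrt T).$$

*(b) For each $R\in[\sqrt T,T]$, some policy always makes at most $S$ price changes and satisfies, for all $C$,*

$$\mathfrak R_C\lesssim R\log T+C+\min\Big\{\frac{C^2}R,\ \frac{T\log^3T}{\sqrt S}\Big\}.$$

**Proof of Theorem 1.** For any $\rho\ge1$, the choice $B_k=\rho\sqrt{n_k}$ in Proposition 1 gives

$$\mathfrak R_C\lesssim\rho\,(C+\sqrt T),\qquad \mathbb EQ\le2T/\rho^6. \tag{9}$$

For (a), take $\rho^6=48T/S$. For (b), take $B_k=R$ and $\rho^4=\max\{1,48T^2/(R^2S)\}$. In (8), use the entry $\rho C$ if $\rho=1$ and the other two entries otherwise.

In both parts, $\mathbb EQ\le S/24$. Chernoff's bound, $\Pr[Q\ge x]\le2^{-x}$ for $x\ge6\mathbb EQ$, gives $\Pr[Q\ge S/4]\le1/T$ when $K$ is large. For large $K$ we also have $5\bar k\le S/2$. Freezing the price after the $S$th change therefore alters the run with probability at most $1/T$, which adds at most $\bar p$ to the regret. □

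Far fewer changes suffice if any one of the three sources of difficulty is removed.

**Theorem 2.**

*(a) If $C$ is known, a deterministic policy with $O(\log T)$ changes has regret $O(\sqrt T+C\sqrt{\log T})$.*

*(b) If it is known that $p^c\ge p^o$, a deterministic policy with $O(\log T)$ changes has regret $O(\sqrt T+C)$ for all $C$.*

*(c) If the set of outlier periods is unknown but fixed in advance, a policy with $O(\log^2T)$ changes has regret $O(\sqrt T+C\log T)$ for all $C$.*

## 6. The Lower Bound and the Exact Cost of Adaptation

Fix a reference class. The *linear instance* has Bernoulli demands with mean $f(p)=1-p$ and no outliers. A policy's behavior on this one instance limits its robustness.

**Theorem 3.** *There is a universal constant $\kappa_0\in(0,1)$ with the following property. Suppose that, on the linear instance, $\pi$ has regret at most $R>0$ and makes at most $S$ price changes in expectation. Then, for $1\le C\le T$,*

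$$\mathfrak R_C(\pi)\ge\kappa_0\Big(C+\min\Big\{\frac{C^2}R,\ \frac T{\sqrt{S+1}}\Big\}\Big).$$

*If $\pi$ is deterministic, the bound holds with $S=0$, however often $\pi$ changes its price.*

Because $\mathfrak R_C\ge\mathfrak R_0$, this theorem and Theorem 1(b) establish (1). The outliers in the proof have ordinary downward-sloping demand. Each one's valuation is the minimum or the maximum of two typical valuations.

**Proof of Theorem 3.** Put $\kappa=1/40$, $u_t=p_t-\frac12$, and

$$s=\min\Big\{\frac C{3\sqrt{RT}},\ \frac1{4(S+1)^{1/4}}\Big\}\le\frac14.$$

*Step 1: A second demand curve.* Let $\psi(v)=v(1-v^2)_+^3$. It is twice continuously differentiable, with $|\psi(v)|\le\min\{|v|,1\}$, $|\psi'|\le1$, and $|\psi''|\le10$. Define

$$\phi(p)=\kappa s^2\,\psi\Big(\frac{p-1/2}s\Big),\qquad f_1=f+\phi.$$

Then $\phi$ vanishes outside $(\frac14,\frac34)$, and

$$|\phi(p)|\le\kappa s\min\{|p-\tfrac12|,s\},\qquad|\phi'|\le\tfrac1{160},\qquad|\phi''|\le\tfrac14.$$

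The identity $r''=2/f_1'-f_1f_1''/(f_1')^3$ shows that $1\le-r''\le3$ for $f_1$.

The revenue $F_1(p)=\frac14-(p-\frac12)^2+p\phi(p)$ is at most $\frac14$ outside $(\frac12,\frac34)$. Evaluating it at $p=\frac12+\kappa s/4$ gives

$$r_1^*:=\max F_1\ge\tfrac14+\Big(\tfrac{0.99}8-\tfrac1{16}\Big)\kappa^2s^2\ge\tfrac14+\Delta,\qquad\Delta:=\kappa^2s^2/20.$$

The maximizer therefore lies in $(\frac12,\frac34)$, where demand is below $\frac12\le x_0$. Thus $f$ and $f_1$ both belong to the class, with benchmarks $\frac14$ and $r_1^*$.

*Step 2: The attack.* Let typical demand be Bernoulli with mean $f_1$, and put $V=f_1(1-f_1)$. The adversary forecasts the price by $v_t=p_{t-1}$, with $v_1=\frac12$. Against a deterministic policy, it computes $p_t$ from the history and takes $v_t=p_t$.

If $\phi(v_t)\ne0$, the adversary sends an outlier with probability $q_t=|\phi(v_t)|/V(v_t)$. Otherwise $q_t=0$. The outlier has Bernoulli demand with mean

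$$g_t=f_1-\operatorname{sign}(\phi(v_t))\,V\in\{f_1^2,\ 1-(1-f_1)^2\}.$$

Because $V\ge3/16$ on $[\frac14,\frac34]$, we have $q_t\le6|\phi(v_t)|$. We enforce the outlier budget in Step 4.

*Step 3: Only price changes are informative.* Under the attack, the purchase probability at price $p$, given past prices and demands, is

$$m_t(p)=f_1(p)-\operatorname{sign}(\phi(v_t))\,q_tV(p).$$

By construction, $m_t(v_t)=f(v_t)$. At every price,

$$|m_t-f|\le|\phi|+6\kappa s^2V\le\tfrac13s^2f(1-f).$$

On $[\frac14,\frac34]$, this uses $V\le\frac14$ and $f(1-f)\ge\frac3{16}$. Elsewhere, $\phi=0$ and $V=f(1-f)$.

It follows that $m_t(1-m_t)\ge\frac12f(1-f)$. The Kullback–Leibler divergence of Bernoulli$(f)$ from Bernoulli$(m_t)$ is zero when $m_t=f$, and otherwise is at most $(m_t-f)^2/(m_t(1-m_t))\le s^4$.

Let $P_0$ and $P_1$ be the laws of $(p_t,y_t)_{t\le T}$ on the linear instance and under the attack. The chain rule gives

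$$\mathrm{KL}(P_0\|P_1)\le s^4\,\mathbb E_0\#\{t:p_t\ne v_t\}\le s^4(S+1)\le\tfrac1{256}.$$

By Pinsker's inequality, their total variation distance is below $\frac14$.

*Step 4: The attack is cheap.* Because $d_t\le y_t$, the regret bound on the linear instance implies $\mathbb E_0\sum_tu_t^2\le R$. Hence $\mathbb E_0\sum_t|u_t|\le\sqrt{RT}$. Put $U=4\sqrt{RT}$ and $\mathcal G=\{\sum_t|u_t|\le U\}$. Then $P_0(\mathcal G)\ge\frac34$, so $P_1(\mathcal G)\ge\frac12$.

Let $Z$ count the outliers sent in periods $t$ with $\sum_{t'\le t}|v_{t'}-\frac12|\le U$. On $\mathcal G$, it counts all outliers. Since $q_t\le6\kappa s|v_t-\frac12|$,

$$\mathbb EZ\le6\kappa sU\le C/5.$$

By Markov's inequality, $\mathcal G\cap\{Z\le C\}$ has probability at least $\frac14$. Now stop the attack after its $C$th outlier. The stopped attack respects the budget and agrees with the original on this event.

*Step 5: The attack is damaging.* Every term $r_1^*-F_1(p_t)$ is nonnegative. On $\mathcal G$,

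$$\sum_t\big(r_1^*-F_1(p_t)\big)\ge\Delta T-\kappa sU\ge\Delta T-C/30.$$

Each outlier adds at most $\frac14$ to expected revenue, and $d_t\le y_t$. The stopped attack therefore causes regret at least $\Delta T/4-C$. Some fixed realization of the adversary's coins does at least as well, so the adversary need not randomize.

Finally, $\mathfrak R_C\ge C/4$, because the first $C$ customers of the linear instance can be replaced by nonbuyers. Combining the two bounds gives $5\mathfrak R_C\ge\Delta T/4=s^2T/128000$. The definition of $s$ completes the proof. □

We can now state the main result.

**Theorem 4.** *In every reference class, the following hold.*

*(a) For $K\log T\le S\le T$, over policies with at most $S$ price changes,*

$$\inf_\pi\mathfrak A(\pi)\asymp(T/S)^{1/6}.$$

*(b) Over deterministic policies, $\inf_\pi\mathfrak A(\pi)\asymp T^{1/6}$.*

*(c) If the expected number of price changes is added to the regret, the optimal adaptation factor is $\asymp T^{1/14}$.*

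**Proof of Theorem 4.** Suppose that $\mathfrak R_C(\pi)\le a(C+\sqrt T)$ for all $C$, where $a\ge1$. Let $S$ be as in Theorem 3. We claim that

$$S+1\gtrsim T/a^6. \tag{10}$$

Take $R=a\sqrt T$ and $C=\lceil3a^2\sqrt T/\kappa_0\rceil$. If $C>T$, then $a^4\gtrsim T$, and (10) is trivial. Otherwise $\mathfrak R_C\le2aC<\kappa_0C^2/R$, so Theorem 3 forces

$$\kappa_0T/\sqrt{S+1}\le2aC\lesssim a^3\sqrt T.$$

This is (10).

Since $\mathfrak R_T\ge T/4$, every policy has $\mathfrak A\ge\frac18$, so we may take $a=8\mathfrak A$. The lower bounds in (a) and (b) follow. In (c), both the regret and the expected number of changes on the linear instance are nonnegative, so $S\le a\sqrt T$. Then (10) gives $a^7\gtrsim\sqrt T$.

The upper bound in (a) is Theorem 1(a). For (b), use (9) with $\rho=T^{1/6}$. Then $\rho h_k\ge1$ for every $k$, so there are no probes and the policy is deterministic. For (c), use (9) with $\rho=T^{1/14}$. The expected number of changes is $O(\log T+T^{4/7})=O(\rho\sqrt T)$. □

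**Remark 1.** The proof of (10) uses only $\varepsilon=0$ and one value $\varepsilon\asymp a^2/\sqrt T$. It therefore applies under Chen and Wang's restriction $\varepsilon\le T^{-\alpha}$, for any $\alpha<\frac12$, when $a$ is polylogarithmic. Every policy with regret $\widetilde O(\varepsilon T+\sqrt T)$ thus makes $\widetilde\Omega(T)$ price changes in expectation on a linear demand curve with no outliers.

## 7. Conclusion

We have determined, up to constants, the cost of adapting to an unknown outlier proportion with a limited number of price changes. A price change does more than explore: it also yields an observation at a price that outliers could not anticipate. Full robustness needs nearly $T$ such observations.

Several questions remain. We have not determined the optimal factor for $S=o(\log T)$ or the exact logarithms in (1). Our policy uses the constants in Assumptions 1–3, and its numerical constants are not tuned for practice. It would also be interesting to study several products that share resources, where inventory binds in some directions and is slack in others.

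## Proofs of Statements

### EC.1. Proof of Lemma 1

The inverse demand $P(d)=r(d)/d$ is twice continuously differentiable on $(0,1)$. It satisfies $1/\bar L\le|P'|\le1/\underline L$ and $P''=(r''-2P')/d$. On $[\underline p+\omega,\bar p-\omega]$, we have $\underline L\omega\le f_0<1$. Hence $f_0''=-P''/(P')^3$ is bounded there, and so is $F''$.

The point $d^*\in(0,1)$ maximizes the concave function $r$ on $[0,x_0]$. This gives $\lambda,\nu\ge0$ and $\lambda\nu=0$. Also, $\lambda=P(d^*)+d^*P'(d^*)\le\bar p$.

Assumption 1 gives $f_0(z)-d^*=-\gamma u$ and $f_0(z)-x_0=\gamma'(p^c-z)$, with $\gamma,\gamma'\in[\underline L,\bar L]$. By the mean value theorem, $r'(f_0(z))=\lambda+\chi\gamma u$ for some $\chi\in[\sigma^2,M^2]$. Thus

$$F'(z)=-|f_0'(z)|\,(\lambda+\chi\gamma u),$$

which proves (2). Finally, Taylor's theorem gives $r(d^*)-r(f_0(z))\le\lambda\gamma u+M^2\gamma^2u^2/2$. □

### EC.2. Proof of Lemma 2

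We use Freedman's (1975) inequality. If martingale differences are bounded by $1$ in absolute value and their conditional variances sum to at most $N$, then their sum exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2N+2a/3))$.

Fix a probe price $p$ at level $j$. The adversary chooses $f_t$ without seeing $p_t$. Hence

$$\mathbf 1\{p_t=p\}\,y_t-\frac{N_j}nf_t(p)$$

are martingale differences, bounded by $1$, each with conditional variance at most $N_j/n$. Let $\xi_p$ be their sum divided by $N_j$. Then

$$\Pr[|\xi_p|>w_j^2]\le2\exp(-N_jw_j^4/3)=2\exp\big(-w_j/(9w)\big).$$

The estimate of $f_0(p)$ has error at most $|\xi_p|+c$.

Let $X$ be the maximum of $w$ and all $w_j$ for which $|\xi_p|>w_j^2$ at one of the two level-$j$ prices. For $x\ge1$,

$$\Pr[X>xw]\le4\sum_{i\ge0}\exp(-2^ix/9)\le4\sum_{i\ge0}\exp\big(-(x+i)/9\big)\le40\exp(-x/9).$$

Put $Y=\max\{X,\sqrt c\}$. If $Y\ge\frac12$, then $|G-G^*|\le1\le2Y$. Otherwise, let $j$ be the largest index with $w_j>Y$, so that $1\le j\le J$ and $w_j\le2Y$. By (3), $|G^{(i)}-G^*|\le3w_i$ for every $i\le j$. After the projection at level $j$, the error is therefore at most $6w_j\le12Y$. The remaining projections are onto intervals containing $G^*$ and cannot increase the error. □

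### EC.3. Proof of Lemma 4

Drop the index $k$. Put $\delta_1=A(\hat G-G^*)$ and $\delta_2=\hat d-f_0(z)$, so that $|\delta_2|\le1$. Let $\tilde z$ be the updated point before projection, and let $\tilde u=\tilde z-p^*$. By (2),

$$\tilde u=\max\big\{(1-\eta\alpha)u-\eta\beta\lambda+\eta\delta_1,\ \ (1-\eta\gamma)u-\eta\nu+\eta\delta_2\big\}.$$

Both coefficients of $u$ lie in $[0,\theta]$. We bound the three terms of $\Phi$ in turn.

First, $\lambda$ and $\nu$ are nonnegative and one of them is zero, so $|\tilde u|\le\theta|u|+\eta(|\delta_1|+|\delta_2|)$. By convexity,

$$\tilde u^2\le\theta u^2+\frac{\eta^2(|\delta_1|+|\delta_2|)^2}{1-\theta}.$$

Second, $\tilde u_+\le\theta u_++\eta(|\delta_1|-\mu\lambda)_++\eta|\delta_2|$. Since $\lambda(|\delta_1|-\mu\lambda)_+\le\delta_1^2/(4\mu)$,

$$\lambda\tilde u_+\le\theta\lambda u_++\frac{\eta\delta_1^2}{4\mu}+\eta\bar p\,|\delta_2|.$$

Third, $\tilde z\ge z+\eta\gamma'(p^c-z)+\eta\delta_2$, so

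$$(p^c-\tilde z)_+\le\theta(p^c-z)_++\eta|\delta_2|.$$

Adding the three bounds gives $\Phi(\tilde z)\le\theta\Phi(z)+O(\delta_1^2+|\delta_2|)$. The function $\Phi$ decreases to the left of $p^*\in I$ and increases to its right, so projection onto $I$ does not increase it. □

### EC.4. Proof of Theorem 2

**(a)** Take $B_k=\sqrt{n_k}+C/\sqrt{\log T}$ and $\rho=T$. Then $\rho h_k\ge1$, so there are no probes. The first entry of the minimum in (8) gives the bound.

**(b)** Post $z_k$ throughout batch $k$, and let $\hat d_k$ be the average demand. Let $z_{k+1}$ be the projection of $z_k+\eta(\hat d_k-x_0)$ onto $I$. Here $\nu=0$, so (2) gives

$$|z_{k+1}-p^*|\le\theta|z_k-p^*|+\eta|\hat d_k-f_0(z_k)|.$$

Also, $\Phi(z)\lesssim|z-p^*|$ and $n_k\mathbb E|\hat d_k-f_0(z_k)|\lesssim\sqrt{n_k}+\mathbb EC_k$. The regret decomposition and unrolling in the proof of Proposition 1 give $O(\sqrt T+C)$.

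**(c)** Take $\rho=1$ and $B_k=\sqrt{n_k}$. In step 4 of Algorithm 2, always post $z$ and output $G_2$.

Modify the audit by giving each level-$j$ probe price one block of $\lceil N_j\rceil$ periods. Because $N_j\ge16/3$, (4) shows that the blocks have total length at most $\frac{19}{21}n$. Lay them end to end in the audit's $n$ periods, and rotate the schedule by a uniformly random cyclic shift. Estimate demands by block averages.

The outlier periods do not depend on the shift, so each block has expected outlier fraction $c_2$. The largest of these fractions, $\bar c$, therefore satisfies $\mathbb E\bar c\le2Jc_2$.

Conditionally on the shift, the argument of EC.2 applies, with $\xi_p$ the block average of $y_t-f_t(p)$ and with $\bar c$ in place of $c$. Hence $\mathbb E(\hat G-G^*)^2\lesssim h^2+c_2\log T$. The other two terms of (5) remain $O(h^2+c)$.

The proof of Proposition 1 now gives regret $O(\sqrt T+C\log T)$. Each of the $O(\log T)$ batches makes $O(\log T)$ price changes. □
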